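\documentclass[aps,preprint,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vone}{\bm{1}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\vrho}{\bm{\rho}}
\newcommand{\Dr}{D_{\bm{\rho}}}

\begin{document}

\title{A Short Proof that Distributed ADMM Lifts Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lifting of a Markov chain is a chain on a larger state space that collapses
onto the original one. Fran\c ca and Bento showed that, for quadratic consensus
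problems on a graph, distributed over-relaxed ADMM and Gradient Descent are
related in the same way. We give a simpler proof of their theorem, for
arbitrary positive edge weights and penalty parameters. The explicit block
inversion on which the original proof rests is replaced by the subtraction of
two scalar equations. The argument also shows that the conditions of the
theorem are necessary, and it corrects a factor in the published step-size
condition, which is valid only for unit weights.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Consider two finite Markov chains, with transition matrices $M$ and $\hat M$
and stationary distributions $\bm\pi$ and $\hat{\bm\pi}$. Suppose that each
state $a$ of the second chain is a copy of exactly one state of the first. Put
$S_{ai}=1$ if $a$ is a copy of $i$, and $S_{ai}=0$ otherwise. The second chain
is a \emph{lifting} of the first when
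\begin{equation}\label{eq:lifting_def}
\bm\pi = S^\top \hat{\bm\pi}, \qquad
D_{\bm\pi} M = S^\top D_{\hat{\bm\pi}} \hat M S,
\end{equation}
where $D_{\vv}$ is the diagonal matrix with diagonal $\vv$. In words, adding up
over copies recovers the stationary masses and flows of the first chain. In
favorable cases, lifting reduces the mixing time to about its square root
\cite{DHN,CLP}.

Now let $\G=(\V,\E)$ be a simple connected graph with at least one edge, and
give each edge a weight $q_e>0$. The associated consensus problem is
\begin{equation}\label{eq:problem}
\min_{\vz\in\mathbb{R}^{|\V|}} \;
\frac12 \sum_{e=(i,j)\in\E} q_e (z_i-z_j)^2 .
\end{equation}
Both \emph{Gradient Descent} (GD) and the distributed over-relaxed
\emph{Alternating Direction Method of Multipliers} (ADMM) solve it by linear
iterations. GD stores one number per vertex, while ADMM stores one copy of that
number per incident edge. The main theorem of Fran\c ca and Bento
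\cite[Theorem~4]{FB} says that, after a diagonal normalization and with matched
parameters, the two iterations satisfy \eqref{eq:lifting_def}.

Our purpose is to prove this theorem more simply. The idea is that the proximal
step of ADMM divides the difference across each edge by a factor that can be
read off without solving for the step. The gradient depends only on these
differences. So, when all edges have the same factor, the gradient after the
proximal step is a multiple of the gradient before it. Summed over the copies
of each vertex, ADMM moves along the former, and GD moves along the latter.

Section~\ref{sec:related} compares this argument with earlier work.
Section~\ref{sec:results} contains the statements, which are proved in the
Appendix. The proof of the lifting theorem is Appendix~\ref{sec:proof_main},
and it uses only the definitions. Section~\ref{sec:check} checks the step size
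on an example, and Section~\ref{sec:conclusion} concludes.

\section{Related Work and a Correction}
\label{sec:related}

The only earlier proof that we know of is the one in \cite{FB}. The later
papers \cite{FB2,FB3} recall the lifting relation, but they concentrate on the
spectrum of ADMM for unit weights and on the square root speedup conjectured in
\cite{FB}. Convergence rates play no role here.

The proof in \cite{FB} is short, and it is built around one computation.
Working on a factor graph, it inverts every $2\times2$ block of the proximal
step in closed form, writes the result as $A=I-FQ$ with an auxiliary matrix
$F$, substitutes this into the lifting relation, and matches terms. We remove
that computation, along with $F$ and the factor graph. We keep two elementary
steps of \cite{FB}: the cancellation of the averaging matrix $B$ under a
weighted sum, and the use of the all-ones vector to obtain the first half of
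\eqref{eq:lifting_def}.

The removed computation contains a slip. The weight $q_e$ appears both in $F$
and in $Q$, so the step-size condition of \cite[Theorem~4]{FB} has one factor
$q_e$ too many. This is harmless for unit weights, as in the worked examples of
\cite{FB}. For other weights the printed statement is false. We prove the
corrected statement in full generality, show that no other correction is
possible, and identify what the printed condition does imply.

The tools we use are classical. Expressing the input of a proximal map through
its output goes back to Minty \cite{Minty}. Our edge identity
\eqref{eq:edge} is the rule for resistors in series, whose matrix version is
due to Anderson and Duffin \cite{AD}. The reading of a proximal step as a
series resistor appears in Boyd, Parshakova, Ryu and Suh
\cite[Section~3]{BPRS}, who also give a circuit for decentralized ADMM.
Finally, our derivation of the linear form of ADMM is the usual reduction to
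Douglas--Rachford splitting \cite{EB}. What we contribute is the use of these
ideas to shorten the proof of the lifting theorem, together with the converse
and the correction.

\section{The Lifting Relation between ADMM and Gradient Descent}
\label{sec:results}

We use the setting and notation of \cite{FB}. Let $\hE$ be the set of pairs
$e_i=(e,i)$, where $i$ is an endpoint of the edge $e$. Define a
$|\hE|\times|\V|$ matrix $S$ and a $|\hE|\times|\hE|$ matrix $Q$ by
\begin{equation}\label{eq:SQ}
(S\vz)_{e_i}=z_i, \qquad (Q\vx)_{e_i}=q_e\,(x_{e_i}-x_{e_j}),
\end{equation}
where $j$ is the other endpoint of $e$. Thus $S$ copies each vertex value,
$S^\top$ adds up the copies, and $S\vone=\vone$, where $\vone$ denotes an
all-ones vector. The matrix $Q$ is symmetric and positive semidefinite, and the
objective in \eqref{eq:problem} is $\tfrac12\vz^\top S^\top QS\vz$. Hence GD
with step size $\alpha>0$ is
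\begin{equation}\label{eq:TG}
\vz^{t+1}=T_G\vz^t, \qquad T_G=I-\alpha S^\top QS .
\end{equation}

ADMM has a relaxation parameter $\gamma\in(0,2)$ and a vector $\vrho$ of
penalties $\rho_{e_i}>0$. Its proximal and averaging matrices are
\begin{equation}\label{eq:AB}
A=(I+\Dr^{-1}Q)^{-1}, \qquad B=S(S^\top\Dr S)^{-1}S^\top\Dr .
\end{equation}
They exist because $\Dr+Q$ and $S^\top\Dr S$ are positive definite. Starting
from $\vs^0=S\vz^0$, a dual vector $\vu^0$, and $\vn^0=\vs^0-\vu^0$, the
algorithm repeats
\begin{equation}\label{eq:admm}
\begin{aligned}
\vx^{t+1}&=A\vn^t,\\
\vm^{t+1}&=\gamma\vx^{t+1}+\vu^t,\\
\vs^{t+1}&=(1-\gamma)\vs^t+B\vm^{t+1},\\
\vu^{t+1}&=\vu^t+\gamma\vx^{t+1}+(1-\gamma)\vs^t-\vs^{t+1},\\
\vn^{t+1}&=\vs^{t+1}-\vu^{t+1}.
\end{aligned}
\end{equation}
The following result of \cite{FB} identifies the matrix that represents ADMM.
We reprove it to keep the paper self-contained.

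\begin{theorem}[ADMM as a Linear Iteration]\label{th:linear}
For all $t\ge1$, and also for $t=0$ if $B\vu^0=\vzero$, we have
$\vs^t=B\vn^t$, $\vu^t=-(I-B)\vn^t$, and
\begin{equation}\label{eq:TA}
\vn^{t+1}=T_A\vn^t, \qquad T_A=I-\gamma(A+B-2BA).
\end{equation}
\end{theorem}

To normalize the two iterations, take any diagonal matrices $D_G$ and $D_A$
with no diagonal entry equal to $1$, and set
\begin{align}
M_G&=(I-D_G)^{-1}(T_G-D_G), & \vv_G&=(I-D_G)\vone, \label{eq:MG}\\
M_A&=(I-D_A)^{-1}(T_A-D_A), & \vv_A&=(I-D_A)\vrho. \label{eq:MA}
\end{align}
The next lemma, also from \cite{FB}, explains why these objects play the roles
of transition matrices and stationary distributions.

\begin{lemma}\label{th:stationary}
We have $M_G\vone=\vone$, $M_A\vone=\vone$, $\vv_G^\top M_G=\vv_G^\top$ and
$\vv_A^\top M_A=\vv_A^\top$.
\end{lemma}

As in \cite{FB}, entries are allowed to be negative, so lifting refers to the
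identities \eqref{eq:lifting_def}. We can now state the main theorem.

\begin{theorem}[ADMM Lifts GD]\label{th:lifting}
Suppose that
\begin{gather}
S^\top\Dr(I-D_A)S=I-D_G, \label{eq:cond1}\\
\frac{\gamma}{\alpha}=1+\frac{q_e}{\rho_{e_i}}+\frac{q_e}{\rho_{e_j}}
\qquad\text{for all } e=(i,j)\in\E. \label{eq:cond2}
\end{gather}
Then
\begin{equation}\label{eq:lifting}
\vv_G=S^\top\vv_A, \qquad D_{\vv_G}M_G=S^\top D_{\vv_A}M_AS .
\end{equation}
\end{theorem}

The same argument describes what happens for unmatched parameters. For edge
weights $\bm w$, let $L_{\bm w}$ be the Laplacian, given by
$(L_{\bm w}\vz)_i=\sum_{e=(i,j)}w_e(z_i-z_j)$ with the sum over the edges at
$i$. In particular, $S^\top QS=L_{\bm q}$. Let
\begin{equation}\label{eq:c}
c_e=\Big(\frac1{\rho_{e_i}}+\frac1{q_e}+\frac1{\rho_{e_j}}\Big)^{-1}
=\frac{q_e\,\rho_{e_i}\rho_{e_j}}
{\rho_{e_i}\rho_{e_j}+q_e(\rho_{e_i}+\rho_{e_j})} .
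\end{equation}
This is the conductance of $\rho_{e_i}$, $q_e$ and $\rho_{e_j}$ in series, and
\eqref{eq:cond2} reads $\alpha q_e=\gamma c_e$.

\begin{theorem}[Converse]\label{th:converse}
For all values of the parameters,
\begin{equation}\label{eq:general}
S^\top\Dr(I-T_A)S=\gamma L_{\bm c} .
\end{equation}
Moreover, \eqref{eq:lifting} implies both \eqref{eq:cond1} and
\eqref{eq:cond2}.
\end{theorem}

Two choices of parameters illustrate these results.

\paragraph*{\bf The Published Condition.}
In \cite[Theorem~4]{FB}, the place of \eqref{eq:cond2} is taken by
$\alpha=\gamma c_e$ for all $e$. For unit weights the two conditions coincide.
If some $q_e\ne1$ they are incompatible, so by Theorem~\ref{th:converse} the
published condition makes \eqref{eq:lifting} fail. It does give a different
lifting. The right side of \eqref{eq:general} becomes $\alpha L_{\vone}$, and
subtracting \eqref{eq:general} from \eqref{eq:cond1} yields \eqref{eq:lifting}
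with $T_G$ replaced by $I-\alpha L_{\vone}$. This is GD for the
\emph{unweighted} problem.

\paragraph*{\bf Arbitrary Weighted Graphs.}
The hypotheses of Theorem~\ref{th:lifting} can be met on every weighted graph.
Fix $\rho>0$ and take $\rho_{e_i}=\rho\,q_e$. Then \eqref{eq:cond2} holds on
all edges with $\alpha=\gamma\rho/(2+\rho)$, the value obtained in \cite{FB}
for unweighted regular graphs. Put $\sigma=2\sum_eq_e$ and
$I-D_A=(\rho\sigma)^{-1}I$, and define $D_G$ by \eqref{eq:cond1}. Then
$(\vv_A)_{e_i}=q_e/\sigma$ and $(\vv_G)_i=\sum_{e\ni i}q_e/\sigma$, so both
stationary vectors are probability distributions.

\section{A Numerical Check}
\label{sec:check}

The correction can be checked by hand, independently of our proofs. Let $\G$ be
a single edge with $q_e=2$, and take $\vrho=(4,4)^\top$, $\gamma=1$, $D_A=0$
and $D_G=-3I$. Then $S=B=I$, condition \eqref{eq:cond1} holds, and
$M_A=T_A=A=\tfrac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$.
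Therefore
\begin{equation}
S^\top D_{\vv_A}M_AS=\begin{pmatrix}3&1\\1&3\end{pmatrix}, \qquad
D_{\vv_G}M_G=\begin{pmatrix}4-2\alpha&2\alpha\\2\alpha&4-2\alpha\end{pmatrix}.
\end{equation}
These agree exactly when $\alpha=1/2$, as \eqref{eq:cond2} prescribes. The
published condition gives $\alpha=1$.

\section{Conclusion}
\label{sec:conclusion}

The lifting relation between ADMM and GD has two causes. The proximal step
rescales the difference across each edge, and the averaging step preserves the
weighted sum at each vertex. Neither fact requires the entries of $A$ or $B$.
Together they show that ADMM always collapses onto GD for the weights
\eqref{eq:c}. It lifts GD for the original problem, with a suitable step size,
precisely when these weights are proportional to the given ones.

\appendix

\section{Proofs of the Results}

By the definition \eqref{eq:AB} of $B$, we have $BS=S$, $B^2=B$ and
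$S^\top\Dr B=S^\top\Dr$. The first three proofs below are independent of each
other.

\subsection{Proof of Theorem~\ref{th:linear}}

Every $\vs^t$ lies in the range of $S$, so $B\vs^t=\vs^t$. With
$\vy=\gamma A\vn^t+(1-\gamma)\vs^t+\vu^t$, the updates \eqref{eq:admm} become
$\vs^{t+1}=B\vy$ and $\vu^{t+1}=(I-B)\vy$. In particular $B\vu^t=\vzero$ for
$t\ge1$. Whenever $B\vu^t=\vzero$, the relation $\vn^t=\vs^t-\vu^t$ gives
$\vs^t=B\vn^t$ and $\vu^t=-(I-B)\vn^t$, and
\[
\vn^{t+1}=(2B-I)\vy
=\gamma(2B-I)A\vn^t-\gamma B\vn^t+\vn^t=T_A\vn^t . \qquad\square
\]

\subsection{Proof of Lemma~\ref{th:stationary}}

Since $Q\vone=\vzero$ and $\vone^\top Q=\vzero^\top$, the matrix
$A^{-1}=I+\Dr^{-1}Q$ fixes the column $\vone$ and the row $\vrho^\top$. So does
$B$, because $\vone=S\vone$ and $\vrho^\top=\vone^\top S^\top\Dr$. Hence so do
$A$ and $T_A$. Likewise, $T_G$ fixes $\vone$ and $\vone^\top$. Substituting
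into \eqref{eq:MG} and \eqref{eq:MA} gives the four identities. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lifting}}
\label{sec:proof_main}

Take any $\vn$ and let $\vx=A\vn$, that is, $\vn=\vx+\Dr^{-1}Q\vx$. For an edge
$e=(i,j)$, row $e_i$ of this equation minus row $e_j$ is
\begin{equation}\label{eq:edge}
n_{e_i}-n_{e_j}
=\Big(1+\frac{q_e}{\rho_{e_i}}+\frac{q_e}{\rho_{e_j}}\Big)(x_{e_i}-x_{e_j}).
\end{equation}
Thus \eqref{eq:cond2} gives $\alpha Q\vn=\gamma Q\vx$. Since
$(I-T_A)\vn=\gamma(\vx+B\vn-2B\vx)$ and $S^\top\Dr B=S^\top\Dr$,
\begin{equation}\label{eq:chain}
S^\top\Dr(I-T_A)\vn=\gamma S^\top\Dr(\vn-\vx)=\gamma S^\top Q\vx
=\alpha S^\top Q\vn .
\end{equation}
Taking $\vn=S\vz$ shows that $S^\top\Dr(I-T_A)S=I-T_G$. Subtract this from
\eqref{eq:cond1}:
\begin{equation}\label{eq:flow}
S^\top\Dr(T_A-D_A)S=T_G-D_G .
\end{equation}
This is the second identity in \eqref{eq:lifting}, because
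$D_{\vv_A}=\Dr(I-D_A)$ and $D_{\vv_G}=I-D_G$. The first identity is
\eqref{eq:cond1} applied to $\vone$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:converse}}

Equation \eqref{eq:edge} and the first two equalities in \eqref{eq:chain} use
no condition on the parameters. For $\vn=S\vz$, equation \eqref{eq:edge} gives
$(Q\vx)_{e_i}=c_e(z_i-z_j)$. Hence $S^\top Q\vx=L_{\bm c}\vz$, which proves
\eqref{eq:general}.

Now assume \eqref{eq:lifting}. Each row of $S$ has a single nonzero entry, so
both sides of \eqref{eq:cond1} are diagonal. Their diagonals are $S^\top\vv_A$
and $\vv_G$, and therefore \eqref{eq:cond1} holds. The second identity in
\eqref{eq:lifting} is \eqref{eq:flow}. Subtracting it from \eqref{eq:cond1} and
using \eqref{eq:general}, we obtain $\gamma L_{\bm c}=\alpha L_{\bm q}$. For
$e=(i,j)$, the $(i,j)$ entry gives $\gamma c_e=\alpha q_e$, which is
\eqref{eq:cond2}. \hfill$\square$

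\end{document}
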